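\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fail}{\mathit{Fail}}
\renewcommand{\phi}{\varphi}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1:}}

\title{Abstracting Causal Models with\\ Uncountably Many Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beckers and Halpern (2019) showed that, with countably many allowed interventions, one causal model is a \emph{uniform transformation} of another exactly when some function on contexts makes the two models agree under every intervention. For real-valued interventions this is false, and we prove a characterization that replaces it. The result applies to an arbitrary Borel low-level model, and to high-level models that have countably many interventions, continuous equations, or equations definable in an o-minimal structure, among others. Uniformity is equivalent to having a suitable function for each countable set of interventions. It is also equivalent to having a single measurable function of the context and a random seed that, for each context and intervention, fails on only countably many seeds. In VC dimension $d$, at most $d$ seeds fail, and this is optimal. It follows that uniformity is decidable for semialgebraic models. For unrestricted Borel models the characterization fails, and whether agreement context by context implies uniformity is independent of ZFC.
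\end{abstract}

\section{Introduction}

Many of the things that we intervene on come in continuous amounts. A physician chooses a dose, an engineer sets a voltage, and someone studying a neural network overwrites an activation with a real vector. Each of them would like to predict the result from a simple high-level causal model, and to know that a detailed low-level model would have made the same prediction. The two models must then agree on uncountably many interventions. What does such agreement tell us about how the models are related?

Rubenstein et al.\ (2017) formalized agreement between probabilistic causal models by the notion of an \emph{exact transformation}. Beckers and Halpern (2019), whom we refer to as BH, observed that a convenient choice of distributions can make unrelated models agree. They therefore introduced \emph{uniform transformations}, in which every distribution on low-level contexts has to be matched by some distribution on high-level contexts. Their main theorem eliminates the probabilities from this definition. It says that a transformation is uniform if and only if there is a \emph{compatible function}, one that sends each low-level context to a high-level context responding in the same way to every allowed intervention.

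The proof intersects one event of probability 1 for each intervention, so it needs the allowed interventions to be countable. That excludes the examples above, as well as the averaging of real-valued variables that BH use as an illustration. The later work closest to ours does not address this case. Beckers, Eberhardt, and Halpern (2019) assume finite signatures. Massidda, Magliacane, and Bacciu (2024), who study linear models, make the function on contexts part of the definition of abstraction. Fan and Zhang (2026) address a different question of BH, namely, when an abstraction is constructive. We know of no earlier characterization of uniform transformations that is valid for uncountably many interventions.

In this paper we give one. A simple example shows that a compatible function need not exist. The remedy is to let the function consult a random seed. Under a condition that we call \emph{tameness}, we show that a transformation is uniform if and only if each countable set of interventions has its own compatible function. These functions need be neither measurable nor related to one another. Nevertheless, they can be replaced by one measurable function of the context and the seed that serves for all interventions and all distributions. For each context and intervention it fails on only countably many seeds, and on at most $d$ seeds if the relevant VC dimension is $d$. Tameness holds whenever BH's countability assumption does. It also holds, whatever the low-level model, if the high-level equations are continuous or are built from arithmetic, exponentials, and comparisons.

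The heart of the proof is a dichotomy for Borel families of sets, which for VC dimension $d$ reads as follows: either countably many members cover the space, or there is a continuous family of points indexed by the Cantor space in which each member captures at most $d$ indices. Results of this form are known for equivalence classes (Silver 1980) and for lines in the plane (van Engelen, Kunen, and Miller 1989). We show that a bound on the VC dimension is enough.

\section{Borel causal models: a review}

We use BH's framework, adding the measurability assumptions that continuous variables call for. Kechris (1995) is our reference for descriptive set theory.

\begin{definition}
A \emph{Borel causal model} $M$ consists of
\begin{itemize}
\item finite sets $\U$ and $\V$ of \emph{exogenous} and \emph{endogenous} variables, where each variable $X$ ranges over a nonempty Polish space $\R(X)$;
\item a Borel \emph{equation} $F_X:\R(\U\cup\V-\{X\})\to\R(X)$ for each $X\in\V$;
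\item a nonempty Borel set $\I$ of \emph{allowed interventions}.
\end{itemize}
Here $\R(\vec X)$ is the product of the ranges of the variables in $\vec X$. An intervention $\vec X\gets\vec x$ is regarded as a point in the disjoint union of the spaces $\R(\vec X)$, $\vec X\subseteq\V$.
\end{definition}

A \emph{context} is an element of $\R(\U)$. We assume that models are \emph{recursive}: in each context, the endogenous variables can be ordered so that every equation depends only on earlier ones. The intervention $\vec X\gets\vec x$ replaces the equations for $\vec X$ by the constants $\vec x$. We write $M(u,i)$ for the unique solution of the equations in context $u$ after intervention $i$. This function has a Borel graph, so it is Borel. Every model with countable ranges is a Borel model in the discrete topology.

Distributions are countably additive Borel probability measures. A function is \emph{universally measurable} if it is measurable for the completion of every distribution on its domain, so that every distribution can be pushed forward along it.

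The subscripts $L$ and $H$ mark the low-level and high-level models. We write $C_L$ and $C_H$ for their sets of contexts, and use $u$ for elements of $C_L$ and $w$ for elements of $C_H$.

\begin{definition}
A \emph{comparison} consists of Borel causal models $M_L$ and $M_H$, a Borel map $\tau:\R_L(\V_L)\to\R_H(\V_H)$, and a Borel surjection $\omega:\I_L\to\I_H$ that preserves the ordering of interventions by extension.

Given distributions $\Pr_L$ on $C_L$ and $\Pr_H$ on $C_H$, we call $(M_H,\Pr_H)$ an \emph{exact transformation} of $(M_L,\Pr_L)$ if, for every $i\in\I_L$, the distribution of $\tau(M_L(u,i))$ under $\Pr_L$ equals that of $M_H(w,\omega(i))$ under $\Pr_H$. In this case we also say that $\Pr_H$ \emph{matches} $\Pr_L$. If every $\Pr_L$ is matched by some $\Pr_H$, then $M_H$ is a \emph{uniform ($\tau$-$\omega$)-transformation} of $M_L$; for short, the comparison is \emph{uniform}.
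\end{definition}

\section{From compatible functions to seeded functions}

We first show what goes wrong when there are uncountably many interventions. We then introduce tameness, state the characterization, and examine what happens without tameness. All results are proved in the appendix.

\subsection{Compatible functions}

The \emph{failure set} of a comparison is the Borel set
\[
\Fail=\{(u,w,i)\in C_L\times C_H\times\I_L:\ \tau(M_L(u,i))\neq M_H(w,\omega(i))\}.
\]
Subscripts denote sections. Thus $\Fail_u\subseteq C_H\times\I_L$, and $\Fail_{u,i}\subseteq C_H$ consists of the high-level contexts that misrepresent $u$ under $i$.

\begin{definition}
A function $f:C_L\to C_H$, not necessarily measurable, is \emph{compatible on} $J\subseteq\I_L$ if $f(u)\notin\Fail_{u,i}$ for all $u\in C_L$ and $i\in J$. It is \emph{compatible} if it is compatible on $\I_L$.
\end{definition}

Theorem 3.8 of BH says that a comparison is uniform if and only if it has a compatible function. Countability of $\I_L$ is not repeated in that statement, but it is a hypothesis of their Proposition 3.6, from which the theorem is derived. The hypothesis cannot be omitted.

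\begin{example}\label{ex:points}
Fix $d\ge1$. Both models have a real exogenous variable $U$, real endogenous variables $X_1,\ldots,X_d$ with equations $X_k=0$, and a binary endogenous variable $Y$. In $M_L$ the equation for $Y$ is $Y=0$. In $M_H$, $Y=1$ exactly when $U\in\{X_1,\ldots,X_d\}$. Both models allow the interventions $\vec X\gets\vec x$ for $\vec x\in\RR^d$, and $\tau$ and $\omega$ are identity maps.

The intervention $\vec X\gets\vec x$ has failure section $\{x_1,\ldots,x_d\}$. Hence any atomless $\Pr_H$ matches every $\Pr_L$, and the comparison is uniform. But every high-level context $w$ fails when $X_1$ is set to $w$, so no function is compatible.
\end{example}

In this example, any countable set of interventions has a compatible function. BH's argument shows that this is always necessary for uniformity. Whether it is sufficient is more delicate. The next two examples show that we cannot restrict attention to finite sets, and that some assumption on the models is needed.

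\begin{example}\label{ex:finite}
Take $d=1$ in Example~\ref{ex:points}, and change $M_H$ so that $Y=1$ exactly when $X_1\ge U$. A sufficiently large constant function is compatible on any given finite set of interventions. But a matching distribution would have to satisfy $\Pr_H(U>n)=1$ for all $n\in\NN$, so the comparison is not uniform.
\end{example}

\begin{example}\label{ex:wild}
Again take $d=1$. In $M_H$, let $U$ range over $\RR^{\NN}$, and let $Y=0$ exactly when $X_1$ is a term of the sequence $U$. Given countably many interventions, a sequence listing their values provides a compatible function on them. But a matching distribution would have to satisfy $\Pr_H(x\text{ is a term of }U)=1$ for all $x$. By Fubini's theorem, the integral of this probability over $x\in[0,1]$ is $0$. So no $\Pr_L$ is matched.
\end{example}

\subsection{Tame comparisons}

What is special about Example~\ref{ex:wild}? A single context there can store the answers to any countable list of questions. The following definition limits the combinatorial richness that makes this possible.

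\begin{definition}
Let $R\subseteq W\times I$, and write $R_i=\{w:(w,i)\in R\}$. We say that $R$ \emph{shatters} $A\subseteq W$ if every finite subset of $A$ has the form $A\cap R_i$ for some $i\in I$. The \emph{VC dimension} of $R$ is the supremum of the sizes of the finite sets that it shatters (Vapnik and Chervonenkis 1971). We call $R$ \emph{narrow} if it shatters no infinite set.
\end{definition}

Subsets of shattered sets are shattered, so a relation of finite VC dimension is narrow.

\begin{definition}
A comparison is \emph{tame} if $\Fail=\bigcup_{n\in\NN}R^n$, where each $R^n$ is Borel and each section $R^n_u\subseteq C_H\times\I_L$ is narrow. It has \emph{dimension at most $d$} if every $\Fail_u$ has VC dimension at most $d$.
\end{definition}

A comparison of finite dimension is tame. Examples~\ref{ex:points} and~\ref{ex:finite} have dimensions $d$ and $1$, respectively. Tameness can often be read off from the high-level model alone.

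\begin{proposition}\label{pro:tame}
Each of the following implies that a comparison is tame, regardless of $M_L$, $\tau$, and $\omega$:
\begin{itemize}
\item[(i)] $\I_H$ is countable;
\item[(ii)] in each context, the equations of $M_H$ are continuous functions of the endogenous variables;
\item[(iii)] the ranges and equations of $M_H$ are definable in an o-minimal expansion of the real field.
\end{itemize}
In case (iii), the dimension is bounded by a finite number that depends only on $M_H$.
\end{proposition}

Case (i) includes BH's hypothesis, since $\omega$ is surjective. By Wilkie's (1996) theorem, case (iii) includes all equations built from arithmetic, exponentials, logarithms, and tests of equality and order. In particular, it includes feedforward networks with threshold, ReLU, or sigmoid units, even when the weights are exogenous. Tameness can also be checked separately on countably many Borel pieces of $C_H$, so a context may choose among countably many such networks.

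The reason that tameness helps is the following theorem, which does not mention causal models. Let $\Omega=\{0,1\}^{\NN}$. We call its elements \emph{seeds}, and write $\lambda$ for the fair-coin distribution on it.

\begin{theorem}\label{thm:cover}
Let $W$ and $I$ be nonempty Polish spaces, and let $B=\bigcup_{n\in\NN}B^n$, where each $B^n\subseteq W\times I$ is Borel and narrow. Then exactly one of the following holds:
\begin{itemize}
\item[(i)] countably many of the sets $B_i$ cover $W$;
\item[(ii)] there is a continuous $\gamma:\Omega\to W$ such that, for all $n$ and $i$, the set $\{t:\gamma(t)\in B^n_i\}$ is finite and has size at most the VC dimension of $B^n$.
\end{itemize}
\end{theorem}

In case (ii), the distribution $\gamma(\lambda)$ makes every $B_i$ null. Thus, for these families, a countable cover is the only obstacle to the existence of such a distribution.

Three classical results are special cases. If $B$ is a Borel equivalence relation, we get the Borel case of Silver's (1980) dichotomy. If the $B_i$ are the preimages of lines under a continuous map into the plane, we get the theorem of van Engelen, Kunen, and Miller (1989): an analytic set is covered by countably many lines or contains a perfect set with no three collinear points. If $B$ is a Borel linear order $\le$, then (ii) is impossible, because the dimension is at most 1 and any two points have an upper bound. So the order has a countable cofinal subset, as is known from the work of Harrington and Shelah (1982).

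\subsection{Seeded functions}

\begin{definition}
A \emph{seeded function} is a universally measurable map $\tau_\U:C_L\times\Omega\to C_H$. A seed $t$ \emph{fails at} $(u,i)$ if
\[
\tau(M_L(u,i))\neq M_H(\tau_\U(u,t),\omega(i)).
\]
\end{definition}

We can now state our main result. It places no bound on the number of interventions.

\begin{theorem}\label{thm:main}
For a tame comparison, the following are equivalent:
\begin{itemize}
\item[(a)] $M_H$ is a uniform ($\tau$-$\omega$)-transformation of $M_L$;
\item[(b)] every point mass on $C_L$ is matched by some distribution on $C_H$;
\item[(c)] for every countable $J\subseteq\I_L$, some function is compatible on $J$;
\item[(d)] there is a seeded function $\tau_\U$ such that only countably many seeds fail at each $(u,i)\in C_L\times\I_L$.
\end{itemize}
If $\tau_\U$ is as in (d), then $\tau_\U(\Pr_L\times\lambda)$ matches $\Pr_L$ for every $\Pr_L$. If the conditions hold and the comparison has dimension at most $d$, then $\tau_\U$ can be chosen so that at most $d$ seeds fail at each $(u,i)$.
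\end{theorem}

The distribution $\tau_\U(\Pr_L\times\lambda)$ does more than match $\Pr_L$. It reproduces the joint distribution of the abstracted outcomes of any countable set of interventions, so probabilities of counterfactuals are preserved as well.

Neither bound on the number of failing seeds can be improved. Take any seeded function for Example~\ref{ex:points}, any $u$, and any distinct seeds $t_1,\ldots,t_d$. All $d$ of them fail under the intervention that sets each $X_k$ to $\tau_\U(u,t_k)$. Now replace $X_1,\ldots,X_d$ by one variable with range $\RR^{\NN}$, and let $Y=1$ in $M_H$ exactly when $U$ is one of its terms. The comparison remains uniform. It is tame, since its failure set is the union of the relations $w=x_k$, each of dimension 1. But any countable set of seeds can be made to fail at once.

In finite dimension, we can do without randomness by taking a vote.

\begin{corollary}\label{cor:vote}
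If a comparison of dimension at most $d$ is uniform, then there are universally measurable functions $f_1,\ldots,f_{2d+1}:C_L\to C_H$ such that, for all $u$ and $i$, a strict majority of the outcomes $M_H(f_k(u),\omega(i))$ equal $\tau(M_L(u,i))$. In general, fewer than $2d+1$ functions do not suffice.
\end{corollary}

In the first two cases of Proposition~\ref{pro:tame}, one function is enough. This recovers BH's theorem for Borel models, and extends its conclusion unchanged to continuous high-level equations.

\begin{corollary}\label{cor:det}
If (i) or (ii) of Proposition~\ref{pro:tame} holds, then the comparison is uniform if and only if it has a compatible function. The function can be taken to be universally measurable.
\end{corollary}

The definition of uniformity quantifies twice over arbitrary distributions, so it suggests no algorithm. Condition (c) leads to one.

\begin{corollary}\label{cor:decide}
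There is an algorithm that decides whether a comparison is uniform, given first-order formulas with rational coefficients that define its ranges, equations, allowed interventions, $\tau$, and $\omega$ over the ordered field of real numbers.
\end{corollary}

\subsection{Beyond tameness}

The implications from (d) to (a), from (a) to (b), and from (b) to (c) hold for all comparisons. Example~\ref{ex:wild} shows that, without tameness, (c) does not imply (b). One might still expect (b) to imply (a), by averaging the distributions that match the point masses. One might expect even more firmly that a compatible function gives uniformity. BH's argument does show this when the function is measurable. In general, however, the usual axioms of set theory do not decide either question.

Recall that a set is $\mathbf\Delta^1_2$ if both it and its complement are projections of coanalytic sets.

\begin{theorem}\label{thm:indep}
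The following are equivalent:
\begin{itemize}
\item[(i)] every $\mathbf\Delta^1_2$ subset of $[0,1]$ is Lebesgue measurable;
\item[(ii)] every comparison in which all point masses are matched is uniform;
\item[(iii)] every comparison that has a compatible function is uniform.
\end{itemize}
\end{theorem}

Statement (i) is false in G\"odel's constructible universe, and true under Martin's axiom together with the negation of the continuum hypothesis (Martin and Solovay 1970; see Jech 2003, Chapters 25 and 26). So if ZFC is consistent, it neither proves nor refutes (ii) or (iii). Theorem~\ref{thm:main} establishes both in ZFC for tame comparisons.

\section{Discussion and Conclusions}

BH's theorem gives uniform transformations a concrete meaning: each low-level context has a high-level counterpart. For tame comparisons, that interpretation survives the passage to continuous interventions once a counterpart is allowed to be a family of contexts. In dimension $d$, no intervention exposes more than $d$ members of the family. This matters for BH's stronger notion of $\tau$-abstraction, which requires a compatible function by definition. With discontinuous equations, that requirement does not follow from agreement of distributions, and a modeler who cares only about the latter may prefer to use seeded functions.

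Several questions remain. We have shown that tameness cannot simply be dropped, but it is only a sufficient condition for the equivalences to hold in a given comparison. The proof of Theorem~\ref{thm:cover} is nonconstructive, and it would be useful to have explicit seeded functions for common classes of models. Finally, we have not determined the complexity of the problem in Corollary~\ref{cor:decide}, or considered the approximate abstractions of Beckers, Eberhardt, and Halpern (2019).

\appendix
\section{Appendix: Proofs}

A map between Polish spaces is \emph{analytically measurable} if it is measurable for the $\sigma$-algebra generated by the analytic sets. Such maps are universally measurable. We use the Jankov--von Neumann theorem (Kechris 1995, 18.1) in the following form: if $P\subseteq X\times X'$ is Borel and $X'\ne\emptyset$, then there is an analytically measurable $s:X\to X'$ such that $(x,s(x))\in P$ whenever the section $P_x$ is nonempty.

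\proofof{Proposition~\ref{pro:tame}}
In case (ii), solving the equations in order shows that $j\mapsto M_H(w,j)$ is continuous on $\I_H$ for each $w$. The same holds in case (i) if we give $\I_H$ the discrete topology. In both cases, fix a countable dense set $J_H\subseteq\I_H$ and countable bases for $\I_H$ and $\R_H(\V_H)$. For basic open sets $P\subseteq\I_H$ and $O\subseteq\R_H(\V_H)$, let
\[
A_{P,O}=\{w: M_H(w,j)\notin O\text{ for all }j\in P\}.
\]
By continuity, it suffices to quantify over $j\in P\cap J_H$, so this set is Borel. Let
\[
R^{P,O}=\{(u,w,i): w\in A_{P,O},\ \omega(i)\in P,\ \tau(M_L(u,i))\in O\}.
\]
This is a Borel subset of $\Fail$. Its section at $u$ is a rectangle, and so has VC dimension at most 1. If $(u,w,i)\in\Fail$, choose a basic neighborhood $O$ of $\tau(M_L(u,i))$ that is disjoint from some neighborhood of $M_H(w,\omega(i))$. By continuity, $w\in A_{P,O}$ for some basic neighborhood $P$ of $\omega(i)$. Hence $\Fail$ is the union of the countably many sets $R^{P,O}$.

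In case (iii), fix $\vec X\subseteq\V_H$. The relation $M_H(w,\vec X\gets\vec x)\ne v$ says that $v$ does not solve the modified equations, so it is definable. Every definable family of sets in an o-minimal structure has finite VC dimension (Laskowski 1992; van den Dries 1998, Chapter 5). Apply this to the sets $\{w:M_H(w,\vec X\gets\vec x)\ne v\}$, indexed by $(\vec x,v)$. There are finitely many choices of $\vec X$, and a union of finitely many families of finite VC dimension has finite VC dimension. The resulting family depends only on $M_H$ and contains every $\Fail_{u,i}$. \qed

\bigskip
To prove Theorem~\ref{thm:cover}, we use Baire category in completely metrizable spaces that need not be separable. The following facts hold in that generality (Kechris 1995, Section 8 and 29.14).
\begin{itemize}
\item Nonempty open sets are not meager.
\item The sets with the Baire property form a $\sigma$-algebra closed under the Suslin operation. Such a set is either meager or comeager in some nonempty open set.
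\item Preimages under continuous open maps, such as coordinate projections, preserve meagerness and the Baire property.
\item A Baire measurable map into a Polish space has a continuous restriction to some comeager set.
\end{itemize}

A \emph{probe} of a Polish space $X$ is a Baire measurable map $\psi:Z\to X$, where $Z$ is any nonempty completely metrizable space. The restriction of a probe to a nonempty open set is a probe, and a finite or countable product of probes is a probe of the product space. A probe followed by an analytically measurable map is a probe, by closure under the Suslin operation. Finally, any nonempty set of probes of $X$ combines into a probe on the topological sum of their domains. This is because a union of nowhere dense sets, one from each summand, is nowhere dense.

Let $R\subseteq W\times I$ be Borel, and let $\phi:Y\to W$ and $\psi:Z\to I$ be probes. We say that $\phi$ \emph{$R$-avoids} $\psi$ if
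\[
\{(y,z):(\phi(y),\psi(z))\in R\}
\]
is meager in $Y\times Z$. This set always has the Baire property.

The probes of $I$ form a proper class, but one of them can stand in for all the others. Probes are a topological version of forcing names, and the counting argument below is in the spirit of Stern's (1984) work on Borel sets of bounded rank.

\begin{lemma}\label{lem:universal}
For every Borel $R\subseteq W\times I$, there is a probe $\psi^*$ of $I$ such that any probe of $W$ that $R$-avoids $\psi^*$ also $R$-avoids every probe of $I$.
\end{lemma}

\begin{proof}
Call two probes of $I$ \emph{$R$-equivalent} if they are $R$-avoided by the same probes of $W$. Call $R$ \emph{good} if there is a set $\Psi_R$ of probes such that every probe of $I$ is $R$-equivalent to a member of $\Psi_R$. In that case, let $[\psi]_R$ be the set of members of $\Psi_R$ that are $R$-equivalent to $\psi$.

We show that every Borel $R$ is good. To show that a given $R$ is good, it suffices to define an invariant of probes, with values in a fixed set, such that probes with equal invariants are $R$-equivalent. The axiom of collection then gives a set containing a probe for each value that is attained.

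First suppose that $R=O\times O'$ is an open rectangle. If $\phi^{-1}(O)$ or $\psi^{-1}(O')$ is meager, then so is their product. Otherwise, their product is comeager in a nonempty open rectangle, and so is not meager. The invariant therefore only needs to record whether $\psi^{-1}(O')$ is meager.

Next suppose that $R=\bigcup_nR^n$, with each $R^n$ good. Then $\phi$ $R$-avoids $\psi$ if and only if it $R^n$-avoids $\psi$ for every $n$. So we can use the invariant $([\psi]_{R^n})_{n\in\NN}$.

Finally, suppose that $R$ is good, and let $R^c$ be its complement. By the Baire property, $\phi$ does not $R^c$-avoid $\psi$ if and only if there are nonempty open sets $G\subseteq Y$ and $G'\subseteq Z$ such that $\phi|_G$ $R$-avoids $\psi|_{G'}$. For each $\phi$, this condition depends on $\psi$ only through
\[
\{[\psi|_{G'}]_R: G'\subseteq Z\text{ is nonempty and open}\}.
\]
This is a set of subsets of $\Psi_R$, so it is a suitable invariant for $R^c$.

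The open rectangles generate the Borel sets, so every Borel $R$ is good. Let $\psi^*$ be the sum of the probes in $\Psi_R$. Each summand is open, so a probe that $R$-avoids $\psi^*$ $R$-avoids every member of $\Psi_R$, and hence every probe of $I$.
\end{proof}

The next lemma says that a point chosen to escape a generic sequence of the sets $B_i$ also escapes one more. It can be viewed as an analogue for category of the $\epsilon$-net theorem of Haussler and Welzl (1987).

\begin{lemma}\label{lem:avoid}
Let $B$ be as in Theorem~\ref{thm:cover}, and suppose that no countable family of the sets $B_i$ covers $W$. Then every probe $\psi:Z\to I$ is $B$-avoided by some probe of $W$.
\end{lemma}

\begin{proof}
By the Jankov--von Neumann theorem, there is an analytically measurable $s:I^{\NN}\to W$ with $s(i_0,i_1,\ldots)\notin\bigcup_kB_{i_k}$ for every sequence. Define a probe $\phi$ on $Y=Z^{\NN}$ by
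\[
\phi(z_0,z_1,\ldots)=s(\psi(z_0),\psi(z_1),\ldots).
\]
Then
\begin{equation}\label{eq:term}
(\phi(y),\psi(z))\notin B\quad\text{whenever $z$ is a term of $y$.}
\end{equation}

Suppose that $\phi$ does not $B$-avoid $\psi$. Then there are $n$ and nonempty open sets $G\subseteq Y$ and $G'\subseteq Z$ such that
\[
N=\{(y,z)\in G\times G':(\phi(y),\psi(z))\notin B^n\}
\]
is meager. Shrinking $G$, we may assume that it consists of the sequences whose first $m$ terms lie in a nonempty open set $G_0\subseteq Z^m$.

Let $\Lambda$ be the countable set of pairs $(S,l)$, where $S\subseteq\NN$ is finite and $l\in\NN$. Consider the completely metrizable space $P=G_0\times Z^\Lambda$, with points $p=(g,(z_{S,l})_{(S,l)\in\Lambda})$. For each $k\in\NN$, fix an enumeration without repetitions of the infinitely many pairs $(S,l)$ with $k\notin S$. Let $y_k(p)\in G$ consist of $g$ followed by the coordinates $z_{S,l}$ for these pairs.

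If $k\in S$, then the coordinate $z_{S,l}$ is not used in $y_k(p)$. Hence $p\mapsto(y_k(p),z_{S,l})$ is a coordinate projection of $P$ onto $G\times Z$, and the preimage of $N$ under it is meager. Also, for each $S$, the set of $p$ such that $z_{S,l}\in G'$ for some $l$ is open and dense. By the Baire category theorem, we can fix $p$ such that
\begin{itemize}
\item $(y_k(p),z_{S,l})\notin N$ for all $(S,l)\in\Lambda$ and $k\in S$; and
\item for each $S$ there is an $l(S)$ with $z_{S,l(S)}\in G'$.
\end{itemize}
Put $w_k=\phi(y_k(p))$ and $i_S=\psi(z_{S,l(S)})$. If $k\in S$, these two properties give $(w_k,i_S)\in B^n$. If $k\notin S$, then \eqref{eq:term} gives $(w_k,i_S)\notin B^n$. Taking $S$ to be a singleton shows that the $w_k$ are distinct. Thus $B^n$ shatters the infinite set $\{w_k:k\in\NN\}$, contradicting narrowness.
\end{proof}

We also need a form of Mycielski's (1964) theorem. We include the short proof, since our spaces may be nonseparable and may have isolated points.

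\begin{lemma}\label{lem:myc}
Let $Y$ be nonempty and completely metrizable, and let $N_r\subseteq Y^{m_r}$ be meager for each $r\in\NN$, where $m_r\ge1$. There is a continuous $c:\Omega\to Y$ such that $(c(t_1),\ldots,c(t_{m_r}))\notin N_r$ for all $r$ and all distinct seeds $t_1,\ldots,t_{m_r}$.
\end{lemma}

\begin{proof}
Covering each $N_r$ by countably many closed nowhere dense sets and reindexing, we may assume that each $N_r$ is closed and nowhere dense. Fix a complete metric. We define nonempty open sets $G_\sigma$ for finite binary strings $\sigma$, starting with $Y$ for the empty string.

For each string of length $k\ge1$, first choose a nonempty open set of diameter at most $2^{-k}$ whose closure lies in the set assigned to its parent. Then go through the finitely many choices of $r\le k$ and of distinct strings $\sigma_1,\ldots,\sigma_{m_r}$ of length $k$. For each choice, shrink the corresponding open sets, keeping them nonempty, so that $G_{\sigma_1}\times\cdots\times G_{\sigma_{m_r}}$ misses $N_r$.

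Let $c(t)$ be the unique point that lies in $G_\sigma$ for all prefixes $\sigma$ of $t$. Then $c$ is continuous. It has the required property because finitely many distinct seeds have distinct prefixes of every sufficiently large length.
\end{proof}

In the last step, we show that generic points lying in a common member of the family are shattered. Hrushovski, Pillay, and Simon (2012) proved a related bound for generically stable measures, and Simon (2017) studied VC families from the point of view of category.

\proofof{Theorem~\ref{thm:cover}}
If (ii) holds, then any countable family of the sets $B_i$ contains $\gamma(t)$ for only countably many $t$, so (i) fails.

Conversely, suppose that (i) fails. By Lemmas~\ref{lem:universal} and~\ref{lem:avoid}, there is a probe $\phi:Y\to W$ that $B$-avoids every probe of $I$. For $n,m\in\NN$, the Jankov--von Neumann theorem gives an analytically measurable $s_{n,m}:W^m\to I$ with the following property: if $w_1,\ldots,w_m\in B^n_i$ for some $i$, then this holds for $i=s_{n,m}(w_1,\ldots,w_m)$. (For $m=0$, this is a choice of one point of $I$.) The map
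\[
(y_1,\ldots,y_m)\mapsto s_{n,m}(\phi(y_1),\ldots,\phi(y_m))
\]
is a probe of $I$, so $\phi$ $B$-avoids it. That is,
\[
N_{n,m}=\{(y,y_1,\ldots,y_m):(\phi(y),s_{n,m}(\phi(y_1),\ldots,\phi(y_m)))\in B\}
\]
is meager in $Y^{m+1}$. Apply Lemma~\ref{lem:myc} to all the sets $N_{n,m}$, together with a meager subset of $Y$ on whose complement $\phi$ has a continuous restriction. Then $\gamma=\phi\circ c$ is continuous.

Fix $n$ and $i$, and let $T=\{t:\gamma(t)\in B^n_i\}$. Given a subset $S=\{t_1,\ldots,t_m\}$ of $T$ of finite size $m$, put $i_S=s_{n,m}(\gamma(t_1),\ldots,\gamma(t_m))$. Since $B^n_i$ contains $\gamma(S)$, so does $B^n_{i_S}$. If $t\in T-S$, then $t,t_1,\ldots,t_m$ are distinct. Their images under $c$ therefore form a tuple outside $N_{n,m}$, so $\gamma(t)\notin B_{i_S}$. Hence
\[
\{t\in T:\gamma(t)\in B^n_{i_S}\}=S.
\]
Taking $S$ to be a singleton shows that $\gamma$ is injective on $T$. Letting $S$ vary shows that $B^n$ shatters $\gamma(T)$. Since $B^n$ is narrow, $T$ is finite, and its size is at most the VC dimension of $B^n$. \qed

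\bigskip
Theorem~\ref{thm:cover} will give us a function $\gamma$ for each low-level context, and we must choose these functions measurably. Theorem~\ref{thm:indep} shows that such choices cannot be taken for granted. We use the random-real argument of Solovay (1970), as applied by Fenstad and Normann (1974). In the next lemma, formulas have no hidden parameters and their free variables range over $\Omega$. See Jech (2003, Chapters 14, 25, and 26) for the facts about forcing and absoluteness.

\begin{lemma}\label{lem:select}
Let $H(a)$ be a $\Pi^1_2$ formula and $Q(a,u,y)$ a $\Pi^1_1$ formula such that ZFC proves $\forall a\,(H(a)\Rightarrow\forall u\,\exists y\,Q(a,u,y))$. If $H(a)$ holds, then there is a universally measurable $h:\Omega\to\Omega$ such that $Q(a,u,h(u))$ for all $u$.
\end{lemma}

\begin{proof}
By the Novikov--Kond\^o--Addison theorem (Moschovakis 1980, 4E.4), there is a $\Pi^1_1$ formula $Q^*$ for which ZFC proves that $Q^*$ implies $Q$, and that exactly one $y$ satisfies $Q^*(a,u,y)$ whenever some $y$ satisfies $Q(a,u,y)$. Thus ZFC proves the sentence
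\[
\theta:\qquad\forall a\,(H(a)\Rightarrow\forall u\,\exists y\,Q^*(a,u,y)).
\]
For the given $a$, let $h(u)$ be the unique $y$ with $Q^*(a,u,y)$.

Fix a distribution $\mu$ on $\Omega$. By reflection, there is a countable transitive model $\mathcal N$ of any prescribed finite part of ZFC that contains $a$ and a code for $\mu$. Take this part large enough that the forcing theorem applies to the formulas below, and that generic extensions of $\mathcal N$ satisfy both $\theta$ and the axioms needed for Mostowski's absoluteness theorem. That theorem says that $\Sigma^1_1$ and $\Pi^1_1$ formulas have the same truth values in such transitive models as in the universe.

Almost every $u$ lies outside the countably many $\mu$-null Borel sets coded in $\mathcal N$. Each such $u$ is generic over $\mathcal N$ for the measure algebra of $\mu$. Since $H(a)$ is a true universal quantification of a $\Sigma^1_1$ formula, it holds in $\mathcal N[u]$. By $\theta$, some $y\in\mathcal N[u]$ satisfies $Q^*(a,u,y)$ there. By absoluteness, any such $y$ is $h(u)$. So the $m$th bit of $h(u)$ is 1 if and only if
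\[
\mathcal N[u]\models\exists y\,(Q^*(a,u,y)\wedge y(m)=1).
\]
By the forcing theorem, this holds if and only if $u\in E_m$, where $E_m$ is a Borel set coded in $\mathcal N$ that represents the Boolean value of the statement. Hence $h$ agrees $\mu$-almost everywhere with a Borel function. Since $h$ does not depend on $\mu$, it is universally measurable.
\end{proof}

\proofof{Theorem~\ref{thm:main}}
Clearly (a) implies (b). That (b) implies (c) is BH's argument. If $\Pr_H$ matches the point mass at $u$, then $\Pr_H(\Fail_{u,i})=0$ for every $i$. So for countable $J$ we can choose $f(u)$ outside $\bigcup_{i\in J}\Fail_{u,i}$.

Now assume (c). Write $\Fail=\bigcup_nR^n$ as in the definition of tameness, and let $d_n\in\NN\cup\{\infty\}$ be the supremum over $u$ of the VC dimension of $R^n_u$. If the comparison has dimension at most $d$, take $R^0=\Fail$ and $R^n=\emptyset$ for $n>0$. To prove both (d) and the final claim of the theorem, it suffices to find a seeded function such that, for all $n$, $u$, and $i$,
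\begin{equation}\label{eq:goal}
\{t:(u,\tau_\U(u,t),i)\in R^n\}\text{ is finite and has size at most }d_n.
\end{equation}

For this purpose we may assume that $C_L=C_H=\I_L=\Omega$. Indeed, each of these spaces is the image of $\Omega$ under a Borel map with a Borel right inverse, and we can pull the sets $R^n$ back along these maps. A set shattered by a section of the pullback maps injectively onto a set shattered by the corresponding section of $R^n$. So narrowness and the bounds $d_n$ are preserved. By surjectivity, so is the absence of countable covers. A solution of \eqref{eq:goal} for the pullbacks yields one for the original sets, by composing with the right inverse on $C_L$ and the map onto $C_H$.

Let $a\in\Omega$ encode the numbers $d_n$ and Borel codes for the sets $R^n$. Being such a code is a $\Pi^1_1$ property and, for valid codes, membership in $R^n$ has both a $\Sigma^1_1$ and a $\Pi^1_1$ definition. Let $H(a)$ say that $a$ is a valid code and that
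\begin{enumerate}
\item for all $u$ and $n$, the relation $R^n_u$ is narrow and has VC dimension at most $d_n$;
\item for every $u$ and every sequence $(i_k)$, there is a $w$ such that $(u,w,i_k)\notin R^n$ for all $n$ and $k$.
\end{enumerate}
The first clause is $\Pi^1_1$, since a violation is witnessed by $u$, $n$, and countably many points $w_k$ and indices $i_S$. The second clause is $\Pi^1_2$. So $H$ is $\Pi^1_2$. It holds of our $a$, by tameness and (c).

Code a continuous function $\Omega\to\Omega$ by listing, for each $m$, the clopen set on which the $m$th bit of its value is 1. Write $\gamma_y$ for the function coded by $y$. The set of codes and the evaluation map $(y,t)\mapsto\gamma_y(t)$ are arithmetical. Let $Q(a,u,y)$ say that $a$ and $y$ are valid codes and that, for all $n$ and $i$, the set $\{t:(u,\gamma_y(t),i)\in R^n\}$ is finite and has size at most $d_n$. A violation of the last condition is witnessed by $n$, $i$, and a finite or infinite sequence of distinct seeds, so $Q$ is $\Pi^1_1$.

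Theorem~\ref{thm:cover}, applied with $B^n=R^n_u$, is a proof in ZFC that $H(a)$ implies $\forall u\,\exists y\,Q(a,u,y)$. Let $h$ be given by Lemma~\ref{lem:select}. Then $\tau_\U(u,t)=\gamma_{h(u)}(t)$ is universally measurable and satisfies \eqref{eq:goal}.

Finally, assume (d). Fix $\Pr_L$, and put $\Pr_H=\tau_\U(\Pr_L\times\lambda)$. For each $i$, the set of pairs $(u,t)$ such that $t$ fails at $(u,i)$ is universally measurable, and its section at every $u$ is countable. By Fubini's theorem, it is null for the completion of $\Pr_L\times\lambda$. Hence
\[
\tau(M_L(u,i))=M_H(\tau_\U(u,t),\omega(i))
\]
almost surely, and the two sides have the same distribution. So $\Pr_H$ matches $\Pr_L$, which proves (a). The equation holds almost surely for any countable set of interventions simultaneously, which justifies the remark about joint distributions after the theorem. \qed

\proofof{Corollary~\ref{cor:vote}}
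Take a seeded function for which at most $d$ seeds fail at each $(u,i)$. Choose distinct seeds $t_1,\ldots,t_{2d+1}$, and put $f_k(u)=\tau_\U(u,t_k)$. For the lower bound, take $m\le2d$ functions in Example~\ref{ex:points} and fix $u$. A single intervention makes at least $\min(m,d)\ge m/2$ of them fail at $u$. \qed

\proofof{Corollary~\ref{cor:det}}
The comparison is tame. A compatible function gives condition (c) of Theorem~\ref{thm:main}, and hence uniformity.

Conversely, suppose that the comparison is uniform, so that (c) holds. Let $J_H$ be the countable dense set from the proof of Proposition~\ref{pro:tame}. By continuity, two high-level contexts with the same outcomes on $J_H$ have the same outcomes on all of $\I_H$. Choose a countable $J\subseteq\I_L$ with $\omega(J)=J_H$. By (c) and the Jankov--von Neumann theorem, some universally measurable $f$ is compatible on $J$. Given $i\in\I_L$, let $f'$ be compatible on $J\cup\{i\}$. For each $u$, the contexts $f(u)$ and $f'(u)$ have the same outcomes on $J_H$, and therefore on $\omega(i)$. So $f$ is compatible on $\{i\}$ as well. \qed

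\proofof{Corollary~\ref{cor:decide}}
The comparison is tame by Proposition~\ref{pro:tame}(iii). Suppose that $C_H\subseteq\RR^m$. Given $u$, define $A_0=C_H$ and
\[
A_{k+1}=A_k-\bigcup_{i\in\I_L}\operatorname{int}_{A_k}(A_k\cap\Fail_{u,i}),
\]
where the interior is relative to $A_k$. From the input we can compute a first-order formula that defines $A_k$ with $u$ as a parameter. We claim that countably many of the sets $\Fail_{u,i}$ cover $C_H$ if and only if $A_{m+1}=\emptyset$.

By the Lindel\"of property, each difference $A_k-A_{k+1}$ is covered by countably many of these sets. This proves one direction.

For the other, we use the following facts about semialgebraic sets (van den Dries 1998, Chapter 4). A nonempty set of dimension $e$ contains a cell that is semialgebraically homeomorphic to $\RR^e$. A semialgebraic subset of it that has empty relative interior has dimension less than $e$. A semialgebraic subset of such a cell that has dimension less than $e$ is nowhere dense in the cell. (The empty set has negative dimension.)

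Suppose that $A_{m+1}\ne\emptyset$. The dimensions of $A_0\supseteq\cdots\supseteq A_{m+1}$ all lie in $\{0,\ldots,m\}$, so $\dim A_k=\dim A_{k+1}=e$ for some $k\le m$ and some $e$. Choose a cell $K\subseteq A_{k+1}$ of dimension $e$. By construction, each $A_{k+1}\cap\Fail_{u,i}$ has empty interior in $A_k$, and so has dimension less than $e$. Hence each $K\cap\Fail_{u,i}$ is nowhere dense in $K$. By the Baire category theorem, countably many of these sets cannot cover $K$. This proves the claim.

By Theorem~\ref{thm:main}, the comparison is uniform if and only if $A_{m+1}\neq\emptyset$ for every $u\in C_L$. This is a first-order sentence about the ordered field of real numbers, and the truth of such sentences is decidable (Tarski 1951). \qed

\proofof{Theorem~\ref{thm:indep}}
Assume (i), and take a comparison in which all point masses are matched. The distributions $\nu$ on $C_H$ form a Polish space, and $(u,i,\nu)\mapsto\nu(\Fail_{u,i})$ is Borel (Kechris 1995, 17.25). So the set
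\[
\{(u,\nu):\nu(\Fail_{u,i})=0\text{ for all }i\in\I_L\}
\]
is coanalytic, and its section at every $u$ is nonempty. By Kond\^o's uniformization theorem (Kechris 1995, 36.14), it contains the graph of a function $u\mapsto\nu_u$ on $C_L$, and this graph can be taken to be coanalytic.

The preimage of a Borel set under this function is the projection of a coanalytic set. So is the preimage of its complement, and hence both are $\mathbf\Delta^1_2$. Any $\Pr_L$ is a mixture of a discrete distribution and an atomless one, and an atomless distribution is Borel isomorphic to Lebesgue measure on $[0,1]$ (Kechris 1995, 17.41). So by (i), the function is $\Pr_L$-measurable. Define $\Pr_H(E)=\int\nu_u(E)\,d\Pr_L(u)$. For every $i$ and every Borel set $D$ of high-level states,
\[
\nu_u(\{w:M_H(w,\omega(i))\in D\})
\]
is 1 if $\tau(M_L(u,i))\in D$ and 0 otherwise. Integrating over $u$ shows that $\Pr_H$ matches $\Pr_L$. This proves (ii).

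If $f$ is compatible, then the point mass at $f(u)$ matches the point mass at $u$. So (ii) implies (iii).

Finally, assume (iii), and let $A\subseteq[0,1]$ be $\mathbf\Delta^1_2$. Let $W=[0,1]\times\NN^{\NN}$, and choose coanalytic sets $D_1,D_0\subseteq W$ that project onto $A$ and its complement, respectively. The set $E=W-(D_0\cup D_1)$ is analytic. If it is empty, then $D_1=W-D_0$ is analytic, so $A$ is analytic and hence measurable. Otherwise, $E=g(\NN^{\NN})$ for some continuous $g$. For $x\in\NN^{\NN}$, let
\[
K_x=g(\{\alpha:\alpha(k)\le x(k)\text{ for all }k\})\subseteq E.
\]
The relation $w\in K_x$ is closed. Indeed, if $x_n\to x$ and $\alpha_n\le x_n$ coordinatewise, then a subsequence of $(\alpha_n)$ converges to some $\alpha\le x$.

Define two models with endogenous variables $X$, $Y$, and $Z$, ranging over $\NN^{\NN}$, $[0,1]$, and $\{0,1\}$, respectively. In both, the equation for $X$ sets it to the zero sequence, and the allowed interventions are those of the form $X\gets x$. In $M_L$, a context is a point $u\in[0,1]$, and the other equations are $Y=u$ and $Z=0$. In $M_H$, a context is a point $w\in W$, the variable $Y$ equals the first coordinate of $w$, and $Z=1$ exactly when $w\in K_X$. Let $\tau$ and $\omega$ be identity maps.

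Sending each $u$ to a point of $D_0\cup D_1$ with first coordinate $u$ gives a compatible function. By (iii), some $\Pr_H$ matches Lebesgue measure. Its first marginal is then Lebesgue measure, and $\Pr_H(K_x)=0$ for all $x$.

We claim that $\Pr_H(E)=0$. If not, push the restriction of $\Pr_H$ to $E$ forward along an analytically measurable right inverse of $g$. The result is a nonzero finite measure on $\NN^{\NN}$, so it gives positive mass to some compact set. That set is bounded coordinatewise by some $x$, so $\Pr_H(K_x)>0$, a contradiction.

By inner regularity, there are $\sigma$-compact sets $L_1\subseteq D_1$ and $L_0\subseteq D_0$ with $\Pr_H(L_0\cup L_1)=1$. Their projections are $\sigma$-compact subsets of $A$ and of its complement, and the union of these projections has Lebesgue measure 1. Hence $A$ is Lebesgue measurable, which proves (i). \qed

\section*{References}
\begingroup
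\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Beckers, S.; Eberhardt, F.; and Halpern, J.~Y. 2019. Approximate causal abstraction. In \emph{Proc.\ UAI}, 606--615. arXiv:1906.11583.
\item Beckers, S., and Halpern, J.~Y. 2019. Abstracting causal models. In \emph{Proc.\ AAAI}, 2678--2685. We refer to the revised version at arXiv:1812.03789.
\item van den Dries, L. 1998. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item van Engelen, F.; Kunen, K.; and Miller, A.~W. 1989. Two remarks about analytic sets. In \emph{Lecture Notes in Mathematics} 1401, 68--72. Springer.
\item Fan, S., and Zhang, J. 2026. Characterizing constructive causal abstraction via intervention composition. arXiv:2612.29649.
\item Fenstad, J.~E., and Normann, D. 1974. On absolutely measurable sets. \emph{Fundamenta Mathematicae} 81:91--98.
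\item Harrington, L., and Shelah, S. 1982. Counting equivalence classes for co-$\kappa$-Souslin equivalence relations. In \emph{Logic Colloquium '80}, 147--152. North-Holland.
\item Haussler, D., and Welzl, E. 1987. $\epsilon$-nets and simplex range queries. \emph{Discrete and Computational Geometry} 2:127--151.
\item Hrushovski, E.; Pillay, A.; and Simon, P. 2012. A note on generically stable measures and fsg groups. \emph{Notre Dame Journal of Formal Logic} 53:599--605.
\item Jech, T. 2003. \emph{Set Theory}. Third edition. Springer.
\item Kechris, A.~S. 1995. \emph{Classical Descriptive Set Theory}. Springer.
\item Laskowski, M.~C. 1992. Vapnik--Chervonenkis classes of definable sets. \emph{Journal of the London Mathematical Society} 45:377--384.
\item Martin, D.~A., and Solovay, R.~M. 1970. Internal Cohen extensions. \emph{Annals of Mathematical Logic} 2:143--178.
\item Massidda, R.; Magliacane, S.; and Bacciu, D. 2024. Learning causal abstractions of linear structural causal models. In \emph{Proc.\ UAI}. arXiv:2406.00394.
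\item Moschovakis, Y.~N. 1980. \emph{Descriptive Set Theory}. North-Holland.
\item Mycielski, J. 1964. Independent sets in topological algebras. \emph{Fundamenta Mathematicae} 55:139--147.
\item Rubenstein, P.~K.; Weichwald, S.; Bongers, S.; Mooij, J.~M.; Janzing, D.; Grosse-Wentrup, M.; and Sch\"olkopf, B. 2017. Causal consistency of structural equation models. In \emph{Proc.\ UAI}.
\item Silver, J.~H. 1980. Counting the number of equivalence classes of Borel and coanalytic equivalence relations. \emph{Annals of Mathematical Logic} 18:1--28.
\item Simon, P. 2017. VC-sets and generic compact domination. \emph{Israel Journal of Mathematics} 218:27--41.
\item Solovay, R.~M. 1970. A model of set-theory in which every set of reals is Lebesgue measurable. \emph{Annals of Mathematics} 92:1--56.
\item Stern, J. 1984. On Lusin's restricted continuum problem. \emph{Annals of Mathematics} 120:7--37.
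\item Tarski, A. 1951. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press.
\item Vapnik, V.~N., and Chervonenkis, A.~Ya. 1971. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications} 16:264--280.
\item Wilkie, A.~J. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society} 9:1051--1094.
\end{list}
\endgroup

\end{document}
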